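# Accuracy versus Sparsity under Row Operations for a Class of Inexact Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact interior-point method of Freund, Jarre, and Mizuno uses a primal residual tolerance proportional to the smallest singular value of the constraint matrix. Orthonormalizing the constraints raises this value to one, but may destroy sparsity. We prove nearly matching worst-case bounds on what row operations can achieve between these extremes. For every integer $K\ge2$ and every large even $n$, we construct a matrix with $n$ columns, at most four nonzeros per column, and integer entries bounded by $K$, with the following property. For all $\ell\ge3$, every row-equivalent matrix with unit rows and smallest singular value above $nK^{-\ell}$ has at least $n^2/\ell^{1+o(1)}$ nonzeros. Conversely, for every integer matrix of full row rank that obeys these bounds, $4n+2n^2/\ell$ nonzeros suffice to reach $K^{-\ell}/\sqrt n$. For solvable linear programs with a feasible point below the initial iterate, we also determine the largest safe tolerance parameter, up to a factor that depends only on the maximal step length. It follows that, under worst-case residual errors and for fixed $0<\theta<1$, there are sparse, strictly feasible programs on which the method needs $n^{\theta-o(1)}$ bits of residual accuracy after any row transformation that leaves at most $n^{2-\theta}$ nonzeros.

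*AMS subject classification.* Primary: 90C05, Secondary: 65F35, 65F50, 90C51.

*Key words.* Linear program, inexact search direction, residual, smallest singular value, sparsity, lower bound, low-degree test.

## 1. Introduction

The infeasible-interior-point method of Kojima, Megiddo, and Mizuno [12] has many variants that tolerate errors in the Newton equations; see, e.g., Mizuno and Jarre [14], Korzak [13], and Zhou and Toh [21]. We study the variant of Freund, Jarre, and Mizuno [8], which judges a search direction only by the Euclidean norms of its residuals.

### 1.1 Residual Tolerances and Sparse Constraints

The convergence theorem in [8] needs a primal tolerance proportional to $\sigma_{\min}(A)$, the smallest singular value of the constraint matrix. Its authors point out that this number depends on how the equations are written. After a QR factorization it equals one, however ill-conditioned the linear program may be. They reject this reformulation because of fill-in, and they expect $1/\sigma_{\min}(A)$ to be moderate in practice.

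This suggests two ways to improve their theorem. A better analysis might remove $\sigma_{\min}(A)$ from the tolerance. Alternatively, better row operations might produce a moderate singular value with little fill-in. We show that both fail in the worst case, and we quantify how much each can gain. For sparse matrices with bounded integer entries, reaching $\sigma_{\min}=2^{-\ell}$ costs $n^2/\ell^{1+o(1)}$ nonzeros in the worst case, throughout the range $\log_2 n<\ell\le n$.

The analyses in [8, 13, 14, 21] give sufficient accuracy requirements. The methods in [1, 15, 16] use a basis of $A$ to move the error into the complementarity equation. They do not rely on the primal residual test, and our lower bound on the accuracy does not apply to them.

Sparse bases of a subspace have been studied by Coleman and Pothen [7] and by Gottlieb and Neylon [9], among others. Their hardness results concern finding a sparsest basis. In our examples a sparse basis is given, and the lower bound, which is unconditional, concerns well-conditioned bases. The closest argument that we know is due to Kelner, Koehler, Meka, and Rohatgi [11], who use approximate kernels without sparse vectors to rule out preconditioners for sparse regression. We are not aware of an earlier lower bound of the type proved here. To obtain the correct dependence on $\ell$, we use tools from probabilistically checkable proofs, which are credited in Section 5.

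### 1.2 Outline

Section 2 defines the linear programs and their reformulations. Section 3 recalls the algorithm and summarizes the results. In Section 4, we determine the accuracy that the algorithm needs. In Section 5, we prove the lower bound on the number of nonzeros. Section 6 contains the nearly matching upper bound and the resulting examples. Section 7 discusses the scope of the results.

### 1.3 Notation

We write $e$ for the vector of ones, $e_l$ for the $l$th unit vector, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors hold componentwise. The number of nonzero entries of a vector or matrix is $\operatorname{nnz}(\cdot)$. For a matrix $A$ of full row rank, $\sigma_{\min}(A)=\min_{\|v\|=1}\|A^Tv\|$. For $\ell\ge3$, we set

$$\psi(\ell):=\exp\sqrt{\ln \ell\,\ln\ln \ell}.$$

The function $\psi$ is increasing, $\psi(3)>1$, and $\psi(\ell)=\ell^{o(1)}$ as $\ell\to\infty$.

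## 2. The Problem

### 2.1 Formulation

Let $A$ be an $m\times n$ matrix of full row rank. We consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1}$$

whose dual constraints are $A^Ty+s=c$, $s\ge0$. We say that $A$ is in *box form* if

$$A=\begin{bmatrix}A_0&0\\ I&I\end{bmatrix}, \tag{2}$$

where each block column has width $n/2$. Such matrices arise when every variable has an upper bound and slack variables are added.

### 2.2 Reformulations

**Definition.** *A reformulation of $A$ is a matrix $A'=TA$, with $T$ real and nonsingular, all of whose rows have Euclidean norm one. The associated linear program has the constraints $A'x=Tb$, $x\ge0$.*

The row normalization is the one used in [8, Section 2.2]. Without it, $\sigma_{\min}$ could be increased by scaling. We place no restriction on the entries of $T$ or on the cost of finding it.

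A reformulation changes neither the feasible set nor the exact Newton directions in $x$ and $s$. It does change which inexact directions pass a residual test.

## 3. The Inexact Interior-Point Algorithm

### 3.1 The Iteration

We refer to Algorithm 1 of [8] as Algorithm FJM, and recall the features that we need. It starts from $(x^0,y^0,s^0)$ with $x^0\ge\nu_pe>0$ and $s^0\ge\nu_de>0$. Set

$$\bar b:=Ax^0-b,\qquad \bar c:=A^Ty^0+s^0-c,\qquad t_0:=1.$$

At iteration $k$, a target $\lambda_k\in[0,t_k]$ is chosen. A direction passes the primal test if

$$r^k:=A(x^k+\Delta x)-b-\lambda_k\bar b\qquad\text{satisfies}\qquad\|r^k\|\le\varepsilon_k. \tag{3}$$

The dual residual is tested similarly, and the linearized complementarity equation holds exactly. A step length $\alpha_k\in(0,1]$ then gives

$$x^{k+1}=x^k+\alpha_k\Delta x>0,\qquad t_{k+1}=(1-\alpha_k)t_k+\alpha_k\lambda_k. \tag{4}$$

Algorithm FJM uses an anticipated step length $\hat\alpha_k$ with $\alpha_k\le\hat\alpha_k\le\alpha_{\max}<1$, and the tolerance

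$$\varepsilon_k=\frac{\tau}{2}\left\{\hat t_k(t_k-\lambda_k)+\lambda_k(1-t_k)\right\},\qquad \hat t_k:=(1-\hat\alpha_k)t_k+\hat\alpha_k\lambda_k. \tag{5}$$

In [8], $\tau=\nu_p\sigma$ with $0<\sigma\le\sigma_{\min}(A)$. We treat $\tau>0$ as a free parameter.

### 3.2 Known Properties

The following facts are parts a) and c) of Theorem 1 in [8]. They hold for every $\tau>0$. Indeed, the inequality $\sigma\le\sigma_{\min}(A)$ enters [8] only through its Proposition 1, which is needed only for part b).

**(F1)** There is a parameter $\beta>1$ such that every iterate $(x,y,s)$ has $x,s>0$ and satisfies

$$Ax=b+t(\bar b+\tilde b),\qquad A^Ty+s=c+t'(\bar c+\tilde c),\qquad x^Ts=t''(x^0)^Ts^0.$$

Here $t=t_k$, the numbers $t,t',t''$ lie in $(0,1]$, and

$$\|\tilde b\|\le\tau/2,\qquad\|\tilde c\|\le\nu_d/2,\qquad t''/\beta\le t,\,t'\le\beta t''.$$

**(F2)** If $(x^k,s^k)$ stays bounded, then the algorithm stops after finitely many iterations, for every stopping tolerance $\epsilon>0$.

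The stopping test requires, in particular, that $x^Ts\le\epsilon\max\{1,\|b\|\,\|c\|\}$.

### 3.3 The Main Results

Theorem 1 identifies the largest safe value of $\tau$ up to the factor $16/(1-\alpha_{\max})$, provided that (1) is solvable and has a feasible point below $x^0$. For reformulations of matrices in box form and $x^0=\nu e$, Proposition 1 shows that this threshold is within a factor $3\sqrt n$ of $\nu\sigma_{\min}$.

The main result is Theorem 2. It gives a sparse integer matrix in box form for which $\sigma_{\min}$ can be raised substantially only at the price of heavy fill-in. Theorem 3 shows that this example is nearly the worst possible.

## 4. Required Accuracy

Define

$$\rho=\rho(A,x^0):=\min\left\{v^TAx^0 \;:\; \|v\|=1,\ A^Tv\ge0\right\}, \tag{6}$$

with $\rho=\infty$ if there is no such $v$. This is the distance from $Ax^0$ to the set of right-hand sides for which (1) is infeasible, a version of Renegar's distance to infeasibility [18]. If $A^Tv\ge0$, then $v^TAx^0\ge\nu_p\|A^Tv\|_1$. Hence

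$$\rho\ge\nu_p\,\sigma_{\min}(A). \tag{7}$$

**Theorem 1** *Assume that* (1) *has an optimal solution.*

a) *If $\tau\le\rho$, then Algorithm FJM stops after finitely many iterations, whichever admissible directions are used.*

b) *Assume also that $\rho<\infty$ and that* (1) *has a feasible point $\bar x\le x^0$. Consider any iteration of the form* (3), (4) *in which $\varepsilon_k\ge2\rho(1-\lambda_k)$ whenever $t_k>1/2$. Then there are admissible directions, with errors only in the primal equation, for which $t_k>1/2$ for all $k$.*

c) *Under the assumptions on* (1) *and $\rho$ in* b), *let $\tau\ge16\rho/(1-\alpha_{\max})$. Then there are admissible directions for which all iterates of Algorithm FJM satisfy*

$$(x^k)^Ts^k>\frac{(x^0)^Ts^0}{2\beta}.$$

*For sufficiently small $\epsilon$, the algorithm then never stops, and its iterates are unbounded.*

**Proof:** For a), we adapt the boundedness argument of [8, Proposition 3]. Consider an iterate as in (F1). For every unit vector $v$ with $A^Tv\ge0$,

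$$v^T\left(\tfrac12Ax^0+\tilde b\right)\ge\tfrac12(\rho-\tau)\ge0.$$

By Farkas' lemma, $Ah=\frac12Ax^0+\tilde b$ has a solution $h\ge0$. We take a basic solution, so that $\|h\|$ is bounded in terms of $A$, $x^0$, and $\tau$. Set

$$\tilde x:=\tfrac12x^0+h\ge\tfrac12x^0,\qquad\tilde s:=s^0+\tilde c\ge\tfrac12s^0.$$

Let $(x^*,y^*,s^*)$ be optimal, and put $\hat x:=t\tilde x+(1-t)x^*$ and $\hat s:=t'\tilde s+(1-t')s^*$. Then $A(\hat x-x)=0$, and $\hat s-s$ lies in the range of $A^T$. Thus $(\hat x-x)^T(\hat s-s)=0$. Since $(x^*)^Ts^*=0$, we obtain

$$\begin{aligned}\frac{t''}{2\beta}\left(x^Ts^0+s^Tx^0\right)&\le x^T\hat s+s^T\hat x=\hat x^T\hat s+x^Ts\\&\le\beta t''\left(\tilde x^T\tilde s+\tilde x^Ts^*+\tilde s^Tx^*\right)+t''(x^0)^Ts^0.\end{aligned}$$

Division by $t''$ shows that the iterates are bounded, and (F2) applies.

For b), let $v$ attain the minimum in (6). The Newton matrix is nonsingular. Hence any prescribed primal residual is produced by a direction that solves the other Newton equations exactly. We prescribe

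$$r^k:=-2\rho(1-\lambda_k)v,$$

and show by induction that $t_k>1/2$ and

$$Ax^k=t_kAx^0+(1-t_k)(b-2\rho v). \tag{8}$$

Both statements hold for $k=0$. If they hold for $k$, then $r^k$ is admissible, and

$$A(x^k+\Delta x)=\lambda_kAx^0+(1-\lambda_k)(b-2\rho v).$$

With (4), this gives (8) for $k+1$. The vector $A^Tv$ is nonnegative and nonzero, and $v^Tb=v^TA\bar x\le\rho$. Therefore

$$0<v^TAx^{k+1}\le\rho-2\rho(1-t_{k+1}),$$

which means that $t_{k+1}>1/2$.

For c), we use $\hat t_k\ge(1-\alpha_{\max})t_k$ and the identity

$$t(t-\lambda)+\lambda(1-t)=t^2(1-\lambda)+\lambda(1-t)^2.$$

For $t_k>1/2$, they show that the tolerance (5) satisfies

$$\varepsilon_k\ge\frac\tau8(1-\alpha_{\max})(1-\lambda_k)\ge2\rho(1-\lambda_k).$$

Thus b) applies, and (F1) gives $t''>1/(2\beta)$. For small $\epsilon$, the stopping test always fails, and (F2) implies that the iterates are unbounded. □

In [8], unbounded iterates signal that (1) has no solution. Thus too large a value of $\tau$ can lead to a wrong conclusion about solvability.

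**Proposition 1** *If $A$ is in box form and $\nu>0$, then every reformulation $A'$ of $A$ satisfies*

$$\nu\,\sigma_{\min}(A')\le\rho(A',\nu e)\le3\sqrt n\,\nu\,\sigma_{\min}(A').$$

**Proof:** The first inequality is (7). For the second, choose a unit vector $v_0$ such that $a:=A'^Tv_0$ has norm $\sigma_{\min}(A')$. Split $a=(a^{(1)},a^{(2)})$ as in (2), and set $z_i:=\max\{|a^{(1)}_i|,|a^{(2)}_i|\}$. The vector $(z,z)$ lies in the row space of $A$, say $(z,z)=A'^Tv_1$.

Both vectors $A'^T(v_1\pm v_0)=(z,z)\pm a$ are nonnegative. The entries of each sum to at most $3\|a\|_1\le3\sqrt n\,\sigma_{\min}(A')$. One of $v_1\pm v_0$ has norm at least one. We normalize it and insert it into (6). □

## 5. A Lower Bound for Sparse Reformulations

**Theorem 2** *There are absolute constants $C$ and $n_0$ with the following property. For every integer $K\ge2$ and every even $n\ge n_0$, there is an integer matrix $A$ in box form, of full row rank, with $n$ columns, at most four nonzeros per column, and entries of absolute value at most $K$, such that for all $\ell\ge3$ and all reformulations $A'$ of $A$,*

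$$\sigma_{\min}(A')>nK^{-\ell}\qquad\text{implies}\qquad\operatorname{nnz}(A')\ge\frac{n^2}{\ell\,\psi(\ell)^{C}}. \tag{9}$$

The same matrix serves for all $\ell$. The proof shows that about $n/\ell$ rows of $A'$ must each have about $n$ nonzeros.

The building block is a linear system of size about $\ell$ that can be satisfied up to an error $K^{-\ell}$, although many of its equations are always violated. The obvious candidate is the chain

$$w_0=1,\qquad Kw_j=w_{j-1}\quad(1\le j\le\ell),\qquad w_\ell=0.$$

However, all but one of its equations can be satisfied exactly, and using it would lose a further factor $\ell$ in (9). We therefore replace the chain by a polynomial identity that is checked at all points of a grid.

We need three propositions. Fix integers $d,q\ge2$, and set

$$Q:=4dq,\qquad\Omega_k:=\{1,\dots,Q\}^k.$$

Let $\mathcal P_k$ be the space of real polynomials in $k$ variables that have degree less than $q$ in each variable. By the Schwartz–Zippel lemma [19], a nonzero polynomial of total degree at most $\delta$ vanishes on at most a fraction $\delta/Q$ of $\Omega_k$.

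An axis-parallel line of $\Omega_k$ is *bad* for a function $g$ if the restriction of $g$ to it is not a polynomial of degree less than $q$. The first proposition is a low-degree test over the reals. Such tests go back to Babai, Fortnow, and Lund [2]. The proof follows the consistency argument of Raz and Safra [17], in the form developed for product codes in [3, 20].

**Proposition 2** *Let $2\le k\le d$. A function $g:\Omega_k\to\mathbb R$ with $\omega$ bad lines differs from some $p\in\mathcal P_k$ at no more than $90^{k-2}Q^2\omega$ points.*

**Proof:** Let $k=2$. If $\omega\ge1$, there is nothing to prove. If $\omega=0$, let $p\in\mathcal P_2$ interpolate $g$ on the $q$ lines $\xi_1=1,\dots,q$. On each line with $\xi_2$ fixed, $p$ and $g$ have degree less than $q$ and agree at $q$ points. Hence $p=g$.

Let $k\ge3$. A *slice of type* $i\in\{1,2,3\}$ is a set $\{\xi\in\Omega_k:\xi_i=j\}$. The induction hypothesis gives a polynomial $p_H$ on each slice $H$. Let $E$ be the number of pairs $(H,\xi)$ with $\xi\in H$ and $g(\xi)\ne p_H(\xi)$. A line lies in at most three slices, so

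$$E\le3\cdot90^{k-3}Q^2\omega.$$

It suffices to find $p\in\mathcal P_k$ that differs from $g$ at no more than $30E$ points.

Two slices $H,H'$ of different types *conflict* if $p_H$ and $p_{H'}$ differ somewhere on $H\cap H'$. Their difference there has total degree less than $dq=Q/4$, so it is nonzero at $\frac34Q^{k-2}$ points or more. At each such point, $g$ differs from $p_H$ or from $p_{H'}$. A pair $(H,\xi)$ is counted in this way for at most two conflicts. The number $F$ of conflicts therefore satisfies

$$F\le\tfrac83\,E/Q^{k-2}.$$

Call a slice *heavy* if it is in at least $\frac38Q$ conflicts, and *light* otherwise. The number $h$ of heavy slices satisfies

$$h\le\frac{2F}{\frac38Q}\le\frac{15E}{Q^{k-1}}. \tag{10}$$

We claim that two light slices never conflict. Suppose that $p_H\ne p_{H'}$ at a point of $H\cap H'$, and consider the line through this point in the remaining one of the first three coordinates. On this line, $p_H\ne p_{H'}$ at $Q-q\ge\frac34Q$ points or more. The slice of the third type through any such point conflicts with $H$ or with $H'$. Hence $H$ or $H'$ is heavy.

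If $h>Q/2$, then (10) gives $Q^k<30E$, and any $p$ will do. Otherwise, there are $q$ light slices of type 1. Let $p\in\mathcal P_k$ be obtained by interpolating their polynomials in $\xi_1$. On a light slice $H'$ of type 2, the polynomials $p$ and $p_{H'}$ agree for $q$ values of $\xi_1$, and hence everywhere. The slices of type 2 partition $\Omega_k$. Thus $p$ differs from $g$ at no more than $hQ^{k-1}+E\le16E$ points. □

The next proposition provides the building block. It combines repeated powering, familiar from examples for the effective Nullstellensatz (see [6]), with the idea of checking a polynomial identity through tables of its multipliers (see [4]).

**Proposition 3** *There are absolute constants $C_1$ and $L_0\ge3$ such that, for all integers $K\ge2$ and $L\ge L_0$, there is an integer matrix $G_L$ with at most $N_L:=L\,\psi(L)^{C_1}$ rows, at most three nonzeros per row, and entries of absolute value at most $K$, that has the following properties. Here $u$ denotes the first component of $w$.*

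a) *Some $w$ with $u=1$ satisfies $\|G_Lw\|\le K^{-L}$.*

b) *Every $w$ with $u\ne0$ satisfies $\operatorname{nnz}(G_Lw)\ge W_L:=L\,\psi(L)^{-C_1}$.*

**Proof:** We describe the rows as linear forms, and choose $d$ and $q$ at the end.

**The forms.** The polynomials

$$f_1(\xi):=\xi_1-K,\qquad f_i(\xi):=\xi_i-\xi_{i-1}^{\,q}\quad(2\le i\le d)$$

have the common zero $\zeta$ with $\zeta_i=K^{q^{i-1}}$. The unknowns are a scalar $u$ and the values of $d$ functions $g_1,\dots,g_d:\Omega_d\to\mathbb R$. We use the forms

$$u+\sum_{i=1}^df_i(\xi)\,g_i(\xi),\qquad\xi\in\Omega_d, \tag{11}$$

and the $q$th differences

$$\sum_{j=0}^q(-1)^j\binom qj\,g_i(\xi+je_l),\qquad1\le i,l\le d,\quad\xi\in\Omega_d,\quad\xi_l\le Q-q. \tag{12}$$

There are at most $(d^2+1)Q^d\le Q^{d+2}$ forms.

**An approximate solution.** Let $\eta_j:=(\xi_j^q-\zeta_j^q)/(\xi_j-\zeta_j)$, a polynomial of degree $q-1$ in $\xi_j$. Then

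$$\xi_1-\zeta_1=f_1,\qquad\xi_i-\zeta_i=f_i+\eta_{i-1}\cdot(\xi_{i-1}-\zeta_{i-1})\quad(i\ge2).$$

It follows that

$$\xi_d-\zeta_d=\sum_{i=1}^df_i\prod_{j=i}^{d-1}\eta_j.$$

Take $u=1$ and $g_i=\zeta_d^{-1}\prod_{j=i}^{d-1}\eta_j\in\mathcal P_d$. The forms (12) vanish, and (11) equals $\xi_d/\zeta_d$. The vector of all values therefore has norm at most

$$Q^{d/2+1}/\zeta_d\le Q^dK^{-q^{d-1}}. \tag{13}$$

**Many forms are nonzero.** Now let the unknowns be arbitrary with $u\ne0$. Suppose that $\kappa_1$ of the forms (11) and $\kappa_2$ of the forms (12) are nonzero. Each bad line carries a nonzero $q$th difference, so the functions $g_i$ have at most $\kappa_2$ bad lines in total. By Proposition 2, there are $p_1,\dots,p_d\in\mathcal P_d$ such that $g_i=p_i$ for all $i$ outside a set of at most $90^{d-2}Q^2\kappa_2$ points.

The polynomial $P:=u+\sum_if_ip_i$ is nonzero, because $P(\zeta)=u$. Its total degree is at most $q+d(q-1)\le Q/2$. Hence $P$ is nonzero on at least half of $\Omega_d$. At each such point, either (11) is nonzero or some $g_i$ differs from $p_i$. Thus $Q^d/2\le\kappa_1+90^{d-2}Q^2\kappa_2$, and so

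$$\kappa_1+\kappa_2\ge q^{d-2}/90^{d}. \tag{14}$$

**Reduction to three nonzeros per row.** Apart from the term $-Kg_1(\xi)$ in (11), each form has at most $Q-2$ terms. Their coefficients are integers of absolute value at most $Q^q<2^{Q^2}$. Horner's rule, applied to the binary digits of these coefficients, evaluates the form from $z_0=0$ in $J\le Q^3$ steps of the types

$$z_j=2z_{j-1},\qquad z_j=z_{j-1}\pm w_i,\qquad z_j=z_{j-1}-Kw_i,$$

where $w_i$ is one of the original unknowns.

For each form we introduce separate new unknowns $z_1,\dots,z_{J-1}$, and we set $z_0=z_J=0$. We replace the form by the $J$ differences between the right-hand and left-hand sides of its steps. These differences are the rows of $G_L$. There are at most $Q^{d+5}$ of them, and each has at most three nonzero coefficients, taken from $\{\pm1,2,-K\}$.

If all $J$ new forms vanish, then so does the original form. Hence the lower bound (14) remains valid. If $z_1,\dots,z_{J-1}$ take their intermediate values, then the first $J-1$ new forms vanish and the last equals the original form. Hence the bound (13) remains valid too.

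**Choice of the parameters.** Set

$$d:=\left\lceil\sqrt{\ln L/\ln\ln L}\,\right\rceil+1,\qquad q:=\left\lceil(2L)^{1/(d-1)}\right\rceil.$$

Then $2L\le q^{d-1}\le2^dL$, and both $\ln q$ and $d\ln d$ are $O(\ln\psi(L))$. For a suitable absolute constant $C_1$, we therefore have

$$Q^{d+5}=(4d)^{d+5}q^6q^{d-1}\le L\,\psi(L)^{C_1},\qquad q^{d-2}/90^d\ge L\,\psi(L)^{-C_1}.$$

This proves b) and the bound on the number of rows. Finally, choose $L_0$ such that $L\,\psi(L)^{C_1}\le2^L$ for $L\ge L_0$. Then (13) is at most $2^LK^{-2L}\le K^{-L}$, which proves a). □

We couple many copies of $G_L$ by means of the following known fact.

**(F3)** There are absolute constants $\gamma>0$ and $D,M_0\in\mathbb N$ such that, for every integer $M\ge M_0$, some $0/1$ matrix $B$ with $M$ columns, at most $M/2$ rows, and at most $D$ ones per column satisfies

$$\|Bu\|_1\ge\|u\|_1\qquad\text{whenever}\quad\operatorname{nnz}(u)\le\gamma M.$$

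One may take the adjacency matrix of an unbalanced expander. See Berinde, Gilbert, Indyk, Karloff, and Strauss [5, Proposition 6 and the case $p=1$ of Theorem 1], with expansion parameter $1/4$ and set size $\lfloor\gamma M\rfloor$.

**Proposition 4** *For integers $K\ge2$, $L\ge L_0$, and $M\ge M_0$, there is an integer matrix $G_{L,M}$ with at most $M(N_L+D)$ rows, at most three nonzeros per row, and entries of absolute value at most $K$. Its range carries a linear map $\phi$ into $\mathbb R^M$ with the following properties.*

a) *If $a$ is in the range and $\operatorname{nnz}(a)\le\gamma MW_L$, then $\|\phi(a)\|\le\|a\|_1$.*

b) *There is a subspace $U\subseteq\mathbb R^M$ of dimension at least $M/2$ such that every $u\in U$ equals $\phi(a)$ for some $a$ with $\|a\|\le K^{-L}\|u\|$.*

**Proof:** Take $M$ copies of $G_L$ on disjoint sets of unknowns, and collect their first unknowns in a vector $u\in\mathbb R^M$. Add the components of $Bu$ as further forms. A component $u_{i_1}+\dots+u_{i_J}$ is split into the forms

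$$z_{j-1}+u_{i_j}-z_j,\qquad1\le j\le J,$$

with new unknowns $z_1,\dots,z_{J-1}$ and $z_0=z_J=0$. These forms sum to the original component. This defines $G_{L,M}$.

Let $a=G_{L,M}w$ have at most $\gamma MW_L$ nonzeros. By Proposition 3 b), every nonzero component of $u$ accounts for at least $W_L$ of them. Hence $\operatorname{nnz}(u)\le\gamma M$, and (F3) gives

$$\|u\|\le\|u\|_1\le\|Bu\|_1\le\|a\|_1.$$

In particular, $a=0$ implies $u=0$. Thus $\phi(G_{L,M}w):=u$ is a well-defined linear map, and a) holds.

For b), let $U:=\ker B$ and $u\in U$. In copy $i$, use $u_i$ times the vector from Proposition 3 a). Give the new unknowns $z_j$ the values of the partial sums. All forms that come from $Bu$ then vanish, and $\|a\|\le K^{-L}\|u\|$. □

**Proof of Theorem 2:** Fix $j_0\ge2$ with $2^{j_0}\ge L_0$. For $j\ge j_0$, set

$$L_j:=2^j,\qquad M_j:=\left\lfloor\frac{n}{2j^2(N_{L_j}+D)}\right\rfloor.$$

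Choose $n_0$ such that $M_{j_0}\ge M_0$ for $n\ge n_0$. Let $G$ be the block-diagonal matrix formed by the finitely many $G_{L_j,M_j}$ with $M_j\ge M_0$. Since $\sum_{j\ge2}j^{-2}<1$, it has at most $n/2$ rows. We append zero rows until it has exactly $n/2$.

Let the rows of $A_0$ be a maximal linearly independent set of columns of $G$, and define $A$ by (2). Then $A$ has full row rank, and its columns and entries obey the stated bounds.

Let $\ell\ge3$, and let $A'$ be a reformulation with $\sigma_{\min}(A')>nK^{-\ell}$. Take the least $j\ge j_0$ with $L_j\ge\ell$, and write $L=L_j$ and $M=M_j$. Then $L=O(\ell)$. The numbers $j$ and $\psi(L)$, as well as any absolute constant, are bounded by fixed powers of $\psi(\ell)$. Hence there is an absolute constant $C_2$ with

$$2j^2(N_L+D)\le\ell\,\psi(\ell)^{C_2},\qquad W_L\ge\ell\,\psi(\ell)^{-C_2}. \tag{15}$$

If $M<M_0$, then $n<M_0\,\ell\,\psi(\ell)^{C_2}$. Since $A'$ has no zero column, $\operatorname{nnz}(A')\ge n$, and (9) follows for large enough $C$.

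Now let $M\ge M_0$. For $a=(a^{(1)},a^{(2)})$ in the row space of $A$, the difference $a^{(1)}-a^{(2)}$ lies in the range of $G$. Let $\pi(a)$ be its block belonging to $G_{L,M}$, and set $\Phi(a):=\phi(\pi(a))$. Then

$$\operatorname{nnz}(\pi(a))\le\operatorname{nnz}(a),\qquad\|\pi(a)\|_1\le\|a\|_1\le\sqrt n\,\|a\|.$$

Call a row $a_i$ of $A'$ *dense* if it has more than $\gamma MW_L$ nonzeros. By Proposition 4 a),

$$\|\Phi(a_i)\|\le\sqrt n\qquad\text{if $a_i$ is not dense.} \tag{16}$$

Suppose that fewer than $M/2$ rows are dense. Then some unit vector $u\in U$ is orthogonal to $\Phi(a_i)$ for all dense rows $a_i$. Padding the vector from Proposition 4 b) with zeros gives a vector $a$ in the row space of $A$ with $\Phi(a)=u$ and $\|a\|\le K^{-L}$. Write $a=A'^Tv$. By (16),

$$1=u^T\Phi(a)=\sum_{a_i\text{ not dense}}v_i\,u^T\Phi(a_i)\le\sqrt n\,\|v\|_1\le n\|v\|.$$

Therefore $\sigma_{\min}(A')\le\|a\|/\|v\|\le nK^{-L}\le nK^{-\ell}$, a contradiction.

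Thus at least $M/2$ rows are dense. By (15), $M\ge n/(2\ell\,\psi(\ell)^{C_2})$, and so

$$\operatorname{nnz}(A')\ge\frac\gamma2M^2W_L\ge\frac{\gamma\,n^2}{8\,\ell\,\psi(\ell)^{3C_2}}.$$

This gives (9) for a suitable absolute constant $C$. □

**Remark 1:** Redundant equations help little. Suppose that $A'$ has $m'$ unit rows that span the row space of $A$. Choosing $v$ of minimal norm in the last step gives the same bound on $\operatorname{nnz}(A')$ whenever the smallest positive singular value of $A'$ exceeds $\sqrt{nm'}\,K^{-\ell}$.

**Remark 2:** Column scalings of limited range are also covered. Let $\Lambda$ be a positive diagonal matrix with condition number at most $K^\ell$, and let $A''$ be a reformulation of $A\Lambda$. Normalizing the rows of $A''\Lambda^{-1}$ gives a reformulation $A'$ of $A$ with the same nonzero pattern and with $\sigma_{\min}(A')\ge K^{-\ell}\sigma_{\min}(A'')$. Hence $\sigma_{\min}(A'')>nK^{-\ell}$ implies $\operatorname{nnz}(A'')\ge n^2/(2\ell\,\psi(2\ell)^C)$.

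## 6. An Upper Bound and Examples

### 6.1 Partial Orthogonalization

The upper bound uses a volume argument of the kind familiar from rank-revealing factorizations; see Gu and Eisenstat [10].

**Theorem 3** *Let $A$ be an integer matrix of full row rank with $n$ columns, at most $4n$ nonzeros, and entries of absolute value at most $K$, where $K\ge2$. For every $\ell>0$, there is a reformulation $A'$ with*

$$\sigma_{\min}(A')\ge K^{-\ell}/\sqrt n\qquad\text{and}\qquad\operatorname{nnz}(A')\le4n+2n^2/\ell.$$

**Proof:** Let $\operatorname{vol}(A'):=\det(A'A'^T)^{1/2}$. By Hadamard's inequality, every reformulation has volume at most one. By the arithmetic-geometric mean inequality, the product of the row norms of $A$ is at most

$$K^m(4n/m)^{m/2}\le K^n2^n\le K^{2n}.$$

Here we used that $(4n/m)^{m/2}$ increases with $m$ for $m\le n$. Since $\det(AA^T)$ is a positive integer, normalizing the rows of $A$ gives a reformulation of volume at least $K^{-2n}$.

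Let $\delta_i$ be the distance from row $i$ to the span of the other rows. As long as some $\delta_i<K^{-\ell}$, replace that row by its normalized component orthogonal to the other rows. This preserves the row space, adds at most $n$ nonzeros, and multiplies the volume by $1/\delta_i>K^\ell$. Hence there are at most $2n/\ell$ replacements. For the final matrix,

$$\sigma_{\min}(A')^{-2}\le\operatorname{trace}\left((A'A'^T)^{-1}\right)=\sum_i\delta_i^{-2}\le nK^{2\ell}.\qquad\square$$

To compare the two bounds, let $3\le\ell\le n$ and $K^{-\ell}<1/n$. Let $Z$ be the least number such that every matrix in Theorem 3 has a reformulation with $\sigma_{\min}\ge K^{-\ell}$ and at most $Z$ nonzeros. For even $n\ge n_0$, Theorem 2 applied with $2\ell$ and Theorem 3 applied with $\ell/2$ give

$$\frac{n^2}{2\ell\,\psi(2\ell)^C}\le Z\le\frac{8n^2}{\ell}. \tag{17}$$

### 6.2 Consequences for the Algorithm

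Let $A$ be the matrix from Theorem 2, let $b=\frac12Ae$, and let $c$ be arbitrary. The feasible set of (1) is bounded and contains $e/2$. The dual is also strictly feasible, because $e$ lies in the row space of $A$. Let $x^0=\nu e$ with $\nu_p=\nu\ge1/2$.

**Corollary 1** *For this linear program and every $\ell\ge3$, the following statements hold.*

a) *Consider any reformulation with fewer than $n^2/(\ell\,\psi(\ell)^C)$ nonzeros. An iteration* (3), (4) *that accepts all primal residuals of norm at most $6\nu n^{3/2}K^{-\ell}$ while $t_k>1/2$ can be kept at $t_k>1/2$ forever. Algorithm FJM can fail as in Theorem* 1 c) *if*

$$\tau\ge\frac{48\,\nu\,n^{3/2}K^{-\ell}}{1-\alpha_{\max}}.$$

b) *On some reformulation with at most $4n+2n^2/\ell$ nonzeros, Algorithm FJM with $\tau=\nu K^{-\ell}/\sqrt n$ always stops after finitely many iterations.*

**Proof:** In a), Theorem 2 and Proposition 1 give $\rho\le3\nu n^{3/2}K^{-\ell}$, and we apply Theorem 1 b) and c) with $\bar x=e/2$. Part b) follows from Theorem 3, (7), and Theorem 1 a). □

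Two choices of the parameters illustrate the result.

- Let $K=2$, fix $0<\theta<1$, and allow $n^{2-\theta}$ nonzeros. For large $n$, part a) applies with $\ell=n^\theta/(2\psi(n)^C)$. Residual errors of norm $\nu\,2^{-n^{\theta-o(1)}}$ can then prevent $t_k$ from ever being halved. By part b) with $\ell=4n^\theta$, a value $\tau=\nu\,2^{-O(n^\theta)}$ is safe within the same budget.
- Let $K=n$, so that the entries have $O(\log n)$ bits. For each fixed $\ell\ge3$, every reformulation with $\sigma_{\min}>n^{1-\ell}$ has $\Omega(n^2)$ nonzeros. Any inverse-polynomial singular value thus requires as much storage as a dense orthonormal basis, up to a constant factor.

## 7. Concluding Remarks

For solvable programs in box form, started at a multiple of $e$ that dominates a feasible point, the tolerance of [8] is optimal up to a factor $O(\sqrt n/(1-\alpha_{\max}))$. Its dependence on the smallest singular value cannot be removed by row operations that preserve sparsity. In the worst case, and in the range covered by (17), no row operations do much better than orthogonalizing the most nearly dependent rows.

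The failure in Theorem 1 is caused by worst-case residuals, all of which the convergence theorem of [8] must allow. We do not claim that QMR or any other particular solver produces them. Theorem 2 concerns explicitly stored constraint matrices. It does not cover additional variables, column scalings of unlimited range, or residual norms that are evaluated through a factorization.

Two quantitative questions remain open. We do not know whether the factor $\psi(\ell)^C$ in (9) can be replaced by a constant. For fixed $K$ and a target singular value between $1/n$ and $1$, our results place the worst-case number of nonzeros between $n^2/(\log n)^{1+o(1)}$ and $n^2$.
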